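# Compressed Sensing with Basis Mismatch: The Optimal Order of the Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the atoms of a sparse signal lie about $\delta$ away from the receiver's grid, the Bayesian Mean Square Error (BMSE) of standard amplitude estimators levels off at order $\delta^2$. The Bias-Correction Estimator (BiCE) of Bernhardt et al. lowers this floor to $\delta^4$. We determine how much lower it can go when both the sensing matrix and the estimator are optimized. The signal consists of $L$ periodic sinc pulses on a random, known support among $K$ grid points. Amplitudes and bounded delay errors are independent with bounded densities. There are $N$ measurements, $L<N<K$ grow proportionally, and the estimator may erase an arbitrarily small fraction of the amplitudes. For $N<2L$ and noise no smaller than a fixed power of $\delta$, every scheme has a BMSE of order at least $\delta^{2p}$, where $p=1+\lfloor(1-N/K)/(2-N/L)\rfloor$. For linear estimators, at any noise level and also for $N\ge 2L$, the same holds with $p=\lfloor N/L+1-N/K\rfloor$. Explicit matrices attain both orders, up to a term proportional to the noise variance, whenever the rounded quantity is not an integer. Floors of arbitrarily high order are thus possible with fewer than two measurements per pulse, where Gaussian matrices cannot improve on $\delta^2$.

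## I. INTRODUCTION

Compressed Sensing (CS) of a parametric signal usually starts by placing the parameter on a grid. The true atoms then differ slightly from those in the dictionary. This Basis Mismatch (BM) limits the accuracy of sparse estimators even when the noise is negligible [2], [3].

Bernhardt, Boyer, Marcos and Larzabal [1] studied this saturation under a perfectly known support. They derived a van Trees bound for unstructured mismatch. For a displaced grid they introduced the BiCE, a linear post-processing that nulls the first derivatives of the active atoms. Its floor is proportional to the fourth moment of the displacement. With a Gaussian sensing matrix it requires $N\ge2L$ measurements for $L$ atoms. It is natural to ask what the best exponent is for a given $N$.

Most other treatments estimate the displacements together with the amplitudes, either in a first-order model [4], [5] or without a grid [6], [7]. They recover $2L$ unknowns and need at least $2L$ measurements. The information-dimension theory of [8] likewise concerns recovery of the whole signal. When only the amplitudes are wanted, these results leave the size of the error for $L<N<2L$ undetermined. We know of no earlier sharp lower bound on its order that covers all sensing matrices, and of no scheme that goes beyond the fourth moment in this range.

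Let $L/K\to\rho$ and $N/K\to\gamma$, with $0<\rho<\gamma<1$ and $\nu=\gamma/\rho$. Define

$$p_{\rm opt}=1+\Big\lfloor\frac{1-\gamma}{2-\nu}\Big\rfloor\quad(\nu<2),\qquad p_{\rm lin}=\lfloor\nu+1-\gamma\rfloor. \tag{1}$$

For the pulse streams of Section II, we prove that the BMSE is at least of order $\delta^{2p_{\rm opt}}$ when the noise is at least a fixed power of $\delta$. For linear estimators it is at least of order $\delta^{2p_{\rm lin}}$ at every noise level. These bounds apply to the ordinary BMSE, and they survive the erasure of a small fraction of the amplitudes. With such erasures, both are attained unless the rounded quantity in (1) is an integer.

The mechanism is a budget of zeros. Each row of the sensing matrix is a bandlimited function. If all rows are flat at a grid point, a pulse there costs one measurement instead of two. Bandlimited functions can jointly satisfy only one local condition per Nyquist interval on average, and this limits both the number of flat points and their flatness.

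Several of our tools have precedents. Derivative constraints are classical in beamforming [9]. Counting exact local conditions through the zeros of a Wronskian is Plücker's argument, used for subspace designs in [10]. We need a version for approximate conditions that is uniform in $K$. Lemma 4.1 uses Beurling's weak limits and Jensen's formula, as does the theory of sampling with derivatives [11]. In Lemma 3.1, the lower estimate follows the use of Bézout's theorem in [12], and the upper estimate is a volume bound of the kind developed in [13].

Section II gives the model, Section III the lower bounds and Section IV the constructions. Section V compares the resulting orders. Three lemmas are proved in the Appendix.

*Notation.* The symbol $\|\cdot\|$ is the Euclidean, Hilbert-space or operator norm, $(\cdot)^\dagger$ is the pseudo-inverse, and $h$ is differential entropy. For an entire function, $\|f\|_{j,R}=\max_{|z-j|\le R}|f(z)|$. Grid indices are taken modulo $K$. Positive constants $c,C$ may change from line to line and never depend on $K$, $\delta$, $\sigma$ or $\Psi$.

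## II. COMPRESSED SENSING WITH STRUCTURED BM

### A. The measurement model

Let $K$ be odd. The atom with delay $t$ is

$$\phi(t)=\left[\frac{\sin\pi(t-l)}{K\sin(\pi(t-l)/K)}\right]_{l=1}^K,\qquad\text{and we set}\quad \phi_{j,r}=\frac{\phi^{(r)}(j)}{r!}.$$

We identify $f\in\mathbb R^K$ with $f(t)=f^T\phi(t)$. This is the real trigonometric polynomial of period $K$ and degree at most $(K-1)/2$ whose samples are $f$. Parseval's identity gives

$$|f(z)|\le e^{\pi|\operatorname{Im}z|}\|f\|,\qquad \Big\|\sum_j a_j\phi_{j,r}\Big\|\le\frac{\pi^r}{r!}\|a\|. \tag{2}$$

With $L=\lfloor\rho K\rfloor$ and $N=\lfloor\gamma K\rfloor$, the observation is

$$y=\Psi\sum_{j\in\mathcal S}\theta_j\,\phi(j+\delta u_j)+\sigma n,\qquad \Psi\in\mathbb R^{N\times K},\quad\|\Psi\|\le1, \tag{3}$$

where $0<\delta\le1/2$. All random quantities are independent and satisfy the following assumptions.

$\mathcal A_1$. The support $\mathcal S$ is a uniform $L$-subset of the grid, and $n\sim\mathcal N(0,I_N)$.

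$\mathcal A_2$. The $\theta_j$ are i.i.d. with mean zero, variance one and a bounded density.

$\mathcal A_3$. The $u_j$ are i.i.d. with a bounded density supported in $[-1,1]$.

The receiver's grid is thus uniform, and the mismatch is random given the receiver's dictionary. By (2), for every index set $\mathcal I$ and integer $d\ge0$,

$$\Big\|\sum_{j\in\mathcal I}\theta_j\sum_{r\ge d}(\delta u_j)^r\phi_{j,r}\Big\|\le e^\pi\delta^d\|\theta_{\mathcal I}\|. \tag{4}$$

### B. Estimators

As in the analysis of [1], the estimator knows $\mathcal S$. It may be randomized. It returns a set $\mathcal G\subset\mathcal S$ and estimates $\hat\theta_j$ for $j\in\mathcal G$. Its *erasure rate* is $\mathbb E|\mathcal S\setminus\mathcal G|/L$, and

$$\mathrm{BMSE}=\frac1L\,\mathbb E\sum_{j\in\mathcal G}(\hat\theta_j-\theta_j)^2 .$$

The choice $\mathcal G=\mathcal S$ gives the ordinary BMSE per amplitude. An estimator is *linear* if $\hat\theta=Wy$, where $W$ and $\mathcal G$ depend on $\mathcal S$ and on private randomness but not on $y$. The BiCE is linear.

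## III. BAYESIAN LOWER BOUNDS FOR EVERY SENSING MATRIX

We treat two cases together. In the *general case*, $p=p_{\rm opt}$ and $\sigma\ge\delta^\beta$ for a fixed positive integer $\beta$. In the *linear case*, $p=p_{\rm lin}$ and, for now, $\sigma>0$. Put $m=p+1$. Let $d=\max(m,\beta)$ in the general case and $d=m$ in the linear case. We draw $(\theta_j,u_j)$ for every grid point, active or not.

### A. Reduction to an error matrix

For $w\in\mathbb R^N$ let $f_w=\Psi^Tw$. Define

$$\phi_j(u)=\sum_{r<d}(\delta u)^r\phi_{j,r},\qquad g_j(u)=w^T\Psi\phi_j(u),$$

so that $g_j$ is a Taylor polynomial of $f_w(j+\delta u)$. We introduce linear maps $\Lambda_j$ and a unit vector $\mathbf 1$ as follows.

- General case: $\Lambda_jw=(g_j(u_j),\ \theta_jg_j'(u_j))\in\mathbb R^2$, and $\mathbf 1=(1,0)$.
- Linear case: $\Lambda_jw=f_w(j+\delta\,\cdot)$, viewed in $L^2$ of the law of $u_j$, and $\mathbf 1$ is the constant function.

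Let $Q=\sigma^2I+\sum_{j\in\mathcal S}\Lambda_j^*\Lambda_j$. Let $H$ have columns $\Lambda_j^*\mathbf 1$, $j\in\mathcal S$, and set $P=I-H^TQ^{-1}H$. Then $0\preceq P\preceq I$ and

$$z^TPz=\min_w\Big\{\sigma^2\|w\|^2+\sum_{j\in\mathcal S}\|\Lambda_jw-z_j\mathbf 1\|^2\Big\}, \tag{5}$$

with minimizer $w=Q^{-1}Hz$. In the linear case, $P$ is the error covariance of the best linear estimator. In the general case, it is the error covariance of a linearized Gaussian model. The next lemma connects that model to nonlinear estimators.

*Lemma 3.1:* Let $Y:\mathbb R^a\to\mathbb R^b$ be a polynomial map of degree at most $d$. Suppose that its Jacobian $DY$ has rank $b$ everywhere, and that the maximal minors of $DY$ have degree at most $2d$ in each variable. If $x$ has Kullback–Leibler divergence $\Delta<\infty$ from $\mathcal N(0,I_a)$, then

$$\Big|h(Y(x))-\tfrac12\mathbb E\log\det\big(DY(x)DY(x)^T\big)\Big|\le C_d\,(a+\Delta).$$

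**Proof** See Appendix VII-A. $\square$

*Lemma 3.2:* In either case, suppose that an estimator has erasure rate $\varepsilon$ and $\mathrm{BMSE}\le\kappa^2$, where $\kappa>0$. For $\lambda\ge2\kappa$, the expected number of eigenvalues of $P$ above $\lambda^2$ is at most $\varepsilon L+CK/\log(\lambda/\kappa)$.

**Proof** By interlacing, it suffices to show that

$$\mathbb E\log\det(I+\kappa^{-2}P_{\mathcal G\mathcal G})\le CK. \tag{6}$$

In the linear case this follows from $\mathbb E\operatorname{Tr}P_{\mathcal G\mathcal G}\le\kappa^2L$.

In the general case write $y=\Psi\sum_{j\in\mathcal S}\theta_j\phi_j(u_j)+\sigma\tilde n$. By (4) and $\sigma\ge\delta^d$, the vector $\tilde n-n$ is a function of $(\mathcal S,\theta,u)$ of norm at most $e^\pi\|\theta_{\mathcal S}\|$. Let $n'\sim\mathcal N(0,I_L)$ be independent of everything else.

Given $\mathcal S$ and the private randomness, the vector $x=(\theta_{\mathcal S},u_{\mathcal S},\tilde n,n')$ has divergence at most $CK$ from the standard Gaussian law. Conditioning also on $\mathcal G$ adds at most $L\log2$ on average.

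Under this conditioning, apply Lemma 3.1 to the maps $x\mapsto y$ and $x\mapsto(y,\theta_{\mathcal G}+\kappa n'_{\mathcal G})$. The degree hypothesis holds because each variable appears in at most two columns of the Jacobian. By the Schur complement formula, the ratio of the two determinants is $\det(\kappa^2I+P_{\mathcal G\mathcal G})$. Averaging over the conditioning gives

$$h(\theta_{\mathcal G}+\kappa n'_{\mathcal G}\mid y)\ge\tfrac12\mathbb E\log\det(\kappa^2I+P_{\mathcal G\mathcal G})-CK .$$

Comparison with the density $\mathcal N(\hat\theta_{\mathcal G},\kappa^2I)$ bounds the left side by $\mathbb E|\mathcal G|\log\kappa+CK$. This proves (6). $\square$

### B. The budget of local conditions

Write $J_jf=(f^{(r)}(j)/r!)_{0\le r<m}\in\mathbb R^m$.

*Lemma 3.3:* Given $k>m$, $R\ge1$ and $\varepsilon>0$, there is $\eta>0$ with the following property for every odd $K$. Let $\mathcal V\subset\mathbb R^K$ have dimension $k$, and let $X_j\subset\mathbb R^m$ be subspaces such that

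$$\operatorname{dist}(J_jf,X_j)\le\eta\|f\|_{j,R}\qquad\text{for all }f\in\mathcal V \tag{7}$$

at every grid point $j$. Then $\sum_j\operatorname{codim}X_j\le\big(\frac k{k-m}+\varepsilon\big)K$.

**Proof** See Appendix VII-B. $\square$

The tolerance in (7) is relative to a local norm. This is needed because the functions produced by an arbitrary sensing matrix may have very different sizes in different places.

### C. The order of the floor

*Result 3.4:* Assume $\mathcal A_1$–$\mathcal A_3$. There is $c>0$, depending only on $\rho$, $\gamma$, $\beta$ and the priors, such that the following holds for all odd $K\ge1/c$, all $\delta\le c$ and every $\Psi$, which may depend on $\delta$ and $\sigma$.

(a) If $\nu<2$ and $\sigma\ge\delta^\beta$, every estimator with erasure rate at most $c$ has $\mathrm{BMSE}\ge c\,\delta^{2p_{\rm opt}}$.

(b) For any $\nu>1$ and $\sigma\ge0$, every linear estimator with erasure rate at most $c$ has $\mathrm{BMSE}\ge c\,\delta^{2p_{\rm lin}}$.

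**Proof** Suppose not. Then there is a sequence of schemes with $K\to\infty$, $\delta\to0$, erasure rate $o(1)$ and $\mathrm{BMSE}=o(\delta^{2p})$. By Markov's inequality we may fix the private randomness. In (b), continuity then lets us take $\sigma>0$. Lemma 3.2 provides $\lambda=o(\delta^p)$ such that $P$ has, in expectation, $o(K)$ eigenvalues above $\lambda^2$. In particular $\mathbb E\operatorname{Tr}P=o(K)$.

Fix small $\varepsilon,\tau>0$ and an integer $k>m$ with $k/(k-m)\le1+\varepsilon$. Constants $c,C$ may depend on these choices, but those in $O(\varepsilon+\tau)$ do not. Split $\mathcal S$ at random into $\mathcal S_0$ and $\mathcal T$, with $|\mathcal T|=\lfloor\tau K\rfloor$. Put

$$Q_0[w]=\sigma^2\|w\|^2+\sum_{i\in\mathcal S_0}\|\Lambda_iw\|^2 .$$

Let $j$ be an independent uniform grid point.

*1) Test functions.* Consider the vectors supported on $\mathcal T$ that lie in the spectral subspace of $P$ for $[0,\lambda^2]$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathcal T}$ onto them, so that $\mathbb E\operatorname{Tr}(I-\Pi)=o(K)$. For $w=Q^{-1}H\Pi\xi$, formula (5) gives

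$$Q_0[w]+\sum_{i\in\mathcal T}\big(\langle\Lambda_iw,\mathbf 1\rangle-(\Pi\xi)_i\big)^2\le\lambda^2\|\xi\|^2. \tag{8}$$

Take independent standard Gaussian vectors $\xi_1,\dots,\xi_k\in\mathbb R^{\mathcal T}$. Let $w_1,\dots,w_k$ be their images, and let $\mathcal V$ be the span of the $f_{w_b}$. By (8),

$$\mathbb E\sum_{i\in\mathcal T}\big(\langle\Lambda_iw_b,\mathbf 1\rangle-\xi_{b,i}\big)^2=o(K).$$

Choose a constant $R$ such that, with probability at least $1-\varepsilon$, the set $\mathcal T$ has $k$ points within distance $R-1$ of $j$. On the $k$ nearest of them, the matrix $(\langle\Lambda_iw_b,\mathbf 1\rangle)_{i,b}$ differs from a standard Gaussian $k\times k$ matrix by $o(1)$ in probability. Cauchy's estimates give $|\langle\Lambda_iw,\mathbf 1\rangle|\le2\|f_w\|_{i,1}$. Hence, eventually, with probability at least $1-3\varepsilon$,

$$\Big\|\sum_b a_bf_{w_b}\Big\|_{j,R}\ge c\|a\|\qquad\text{for all }a\in\mathbb R^k. \tag{9}$$

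*2) Measurements spent on one point.* Let $Q_{-j}$ be the matrix of the form $Q_0$ with the term of index $j$ deleted, if it is present. Let $n_j$ count the singular values $s_i$ of $\Lambda_jQ_{-j}^{-1/2}$ that exceed $\varepsilon^{-1/2}$. For $j\in\mathcal S_0$,

$$\operatorname{Tr}(\Lambda_jQ_0^{-1}\Lambda_j^*)=\sum_i\frac{s_i^2}{1+s_i^2}\ge\frac{n_j}{1+\varepsilon}.$$

These traces sum over $\mathcal S_0$ to at most $N$. Given $j\notin\mathcal S_0$, the set $\mathcal S_0\cup\{j\}$ is uniform and $j$ is uniform in it, so the same argument applies. Thus, conditionally on either $j\in\mathcal S_0$ or $j\notin\mathcal S_0$,

$$\mathbb E\,n_j\le\nu+O(\varepsilon+\tau). \tag{10}$$

If $j\in\mathcal S$ and $n_j=0$, then (5) gives $P_{jj}\ge\min_t\{\varepsilon t^2+(1-t)^2\}=\varepsilon/(1+\varepsilon)$. Now $\mathbb E\operatorname{Tr}P=o(K)$, and a uniform point of $\mathcal T$ is uniform outside $\mathcal S_0$. So $n_j=0$ has probability $o(1)$ under either conditioning. In the general case $n_j\le2$, and therefore, under either conditioning,

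$$\Pr(n_j=1)\ge2-\nu-O(\varepsilon+\tau). \tag{11}$$

*3) Local conditions.* Say that $j$ *carries $e_j$ conditions* if there are a subspace $X_j\subset\mathbb R^m$ of codimension $e_j$ and a linear map $E_j:\mathbb R^N\to\mathbb R^d$, both independent of the $\xi_b$, such that for all $w$

$$\|E_jw\|^2\le CQ_0[w],\qquad \operatorname{dist}(J_jf_w,X_j)\le\delta^{-p}\|E_jw\|+C\delta\|f_w\|_{j,1}. \tag{12}$$

Suppose that, for such a map $E_j$, the vector $(\delta^rf_w^{(r)}(j)/r!)_{r<m}$ stays within $\|E_jw\|+C\delta^m\|f_w\|_{j,1}$ of a fixed subspace of codimension $e_j$. Then (12) follows on dividing coordinate $r$ by $\delta^r$.

*Linear case.* Project $\Lambda_jw$ onto the polynomials of degree less than $m$. The coefficients of the projection form the vector just mentioned, up to $C\delta^m\|f_w\|_{j,1}$. If $j\in\mathcal S_0$, then $\|\Lambda_jw\|^2\le Q_0[w]$, so $j$ carries $m$ conditions. Otherwise $\Lambda_j$ is the sum of a map of rank $n_j$ and a map bounded by $(Q_0[w]/\varepsilon)^{1/2}$, so $j$ carries at least $m-n_j$ conditions. By (10),

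$$\mathbb E\,e_j\ge m-(1-\rho)\nu-O(\varepsilon+\tau)=p+1-\nu+\gamma-O(\varepsilon+\tau). \tag{13}$$

*General case.* Equip $\mathbb R^N$ with the form $Q_{-j}$, and polynomials with the Euclidean norm of their coefficients. The singular value decomposition of $w\mapsto g_j$ reads

$$g_j=\sum_i t_i\,\ell_i(w)\,\psi_i,\qquad t_1\ge t_2\ge\cdots,$$

with orthonormal functionals $\ell_i$ and orthonormal polynomials $\psi_i$. It does not depend on $(\theta_j,u_j)$.

The polynomials $\psi_1$ and $\psi_1\psi_2'-\psi_1'\psi_2$ range over compact sets of nonzero polynomials. Hence, with conditional probability at least $1-\varepsilon$, the quantities $|\theta_j|$, $|\psi_1(u_j)|$ and the least singular value of

$$V=\begin{pmatrix}\psi_1(u_j)&\psi_2(u_j)\\ \theta_j\psi_1'(u_j)&\theta_j\psi_2'(u_j)\end{pmatrix}$$

are all at least $c$. On this event three statements hold.

- If $n_j=1$, then $j$ carries at least $m-1$ conditions. Indeed, $\Lambda_j$ acts as $V\operatorname{diag}(t_1,t_2)$ on the two leading singular directions, so $t_2\le C$. Thus $g_j$ is within $CQ_0[w]^{1/2}$ of $t_1\ell_1(w)\psi_1$.
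- If $n_j=1$ and $j\in\mathcal S_0$, then $j$ carries $m$ conditions. Indeed, $g_j(u_j)^2\le Q_0[w]$ and $|\psi_1(u_j)|\ge c$ also give $|t_1\ell_1(w)|\le CQ_0[w]^{1/2}$.
- Every $j\in\mathcal S_0$ carries at least two conditions, because $|f_w(j)|+|f_w'(j)|\le C\delta^{-1}\|\Lambda_jw\|+C\delta\|f_w\|_{j,1}$.

Together with (11), they give

$$\begin{aligned}\mathbb E\,e_j&\ge\rho\big[2+(m-2)(2-\nu)\big]+(1-\rho)(m-1)(2-\nu)-O(\varepsilon+\tau)\\&=\gamma+p(2-\nu)-O(\varepsilon+\tau).\end{aligned} \tag{14}$$

*4) Contradiction.* By (8) and (12), the map $\xi_b\mapsto E_jw_b$ has rank at most $d$ and norm at most $C\lambda$. Hence $\delta^{-p}\|E_jw_b\|\to0$ in probability.

Take $\eta$ from Lemma 3.3. By (9) and (12), with probability eventually at least $1-4\varepsilon$, we have $\dim\mathcal V=k$ and (7) holds at $j$. Replace $X_j$ by $\mathbb R^m$ at the other points and apply the lemma. This yields $\mathbb E\,e_j\le1+2\varepsilon+4m\varepsilon$.

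By (1), the main terms of (13) and (14) are strictly larger than one. This is a contradiction for small $\varepsilon$ and $\tau$. $\square$

### D. Gaussian sensing matrices

*Result 3.5:* Assume $\mathcal A_1$–$\mathcal A_3$, $\nu<2$ and $\sigma\ge\delta^\beta$. Let $\Psi$ be an i.i.d. centered Gaussian matrix divided by its norm, known to the estimator. There is $c>0$ such that, for $K\ge1/c$ and $\delta\le c$, every estimator with erasure rate at most $c$ has $\mathrm{BMSE}\ge c\delta^2$. Both quantities are averaged over $\Psi$.

**Proof** Let $U_0$ and $U_1$ have columns $\phi_j(u_j)$ and $\delta^{-1}\phi_j'(u_j)$, $j\in\mathcal S$. Their norms are bounded, and $U_1$ is within $C\delta$ of $[\phi_{j,1}]_{j\in\mathcal S}$. The full differentiation matrix has singular values $2\pi|l|/K$, $|l|<K/2$. So for fixed $\varepsilon$ and small $\delta$, we have $\|U_1b\|\ge c\|b\|$ on a subspace of codimension at most $\varepsilon K$.

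Since $\nu>1$, the standard bounds on Gaussian singular values [14] give $\|\Psi U_1b\|\ge c\|b\|$ on that subspace with probability tending to one. Require also $b_j=0$ whenever $|\theta_j|<c$. With high probability this costs at most $\varepsilon K$ further dimensions.

The pairs $(a,b)$ with such $b$ and with $\Psi U_0a+\Psi U_1b=0$ satisfy $\|b\|\le C\|a\|$. Their first components therefore fill a space of dimension at least $2L-N-2\varepsilon K$. Put $v_j=(a_j,b_j/(\delta\theta_j))$. For every $w$,

$$\sum_{j\in\mathcal S}\langle a_j\mathbf 1-\Lambda_jw,v_j\rangle=\|a\|^2 .$$

The Cauchy–Schwarz inequality and (5) give $a^TPa\ge c\delta^2\|a\|^2$. For small $\varepsilon$, the matrix $P$ thus has at least $cK$ eigenvalues above $c\delta^2$. Lemma 3.2 completes the proof, with $\Psi$ included in the conditioning. $\square$

## IV. FLAT SENSING MATRICES AND AN ITERATED BiCE

### A. The sensing matrix

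Fix a target order $p$. The *linear scheme* uses $s=1$. The *iterated scheme*, defined for $p\ge2$, uses $s=p-1$. Let $F=\lceil(K-N+1)/s\rceil$, and define

$$\mathcal F=\{j:\lfloor jF/K\rfloor>\lfloor(j-1)F/K\rfloor\},\qquad \mathcal Z=\operatorname{span}\{\phi_{j,r}:j\in\mathcal F,\ 1\le r\le s\}.$$

The set $\mathcal F$ has $F$ points and is *evenly spread*: an interval of length $l$ contains $lF/K+O(1)$ of them.

For large $K$ we have $sF\le K$. Then $sF$ Hermite conditions are independent on $\mathbb R^K$, since a nonzero $f$ has fewer than $K$ zeros per period. The derivatives $f'$ fill a hyperplane, so $\dim\mathcal Z\ge sF-1\ge K-N$.

The rows of $\Psi$ are an orthonormal basis of $\mathcal Z^\perp$, padded with zero rows. Modulo $\mathcal Z$, the vector $\Psi^Ty$ equals the signal plus $\sigma\Psi^Tn$.

Each grid point receives a set $I_j$ of Taylor orders to be estimated:

| Scheme | $I_j$ for $j\in\mathcal F$ | $I_j$ for $j\notin\mathcal F$ |
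|---|---|---|
| Linear | $\{0,\dots,p-1\}\setminus\{1\}$ | $\{0,\dots,p-1\}$ |
| Iterated | $\{0\}$ | $\{0,1\}$ |

Put $A_j=[\phi_{j,r}]_{r\in I_j}$ and $b_j=(\theta_j(\delta u_j)^r)_{r\in I_j}$. Then

$$\theta_j\phi(j+\delta u_j)\equiv A_jb_j+\omega_j+\mathrm{rem}_j\pmod{\mathcal Z}. \tag{15}$$

Here $\mathrm{rem}_j$ collects the orders $r\ge p$. The term $\omega_j$ equals $\sum_{2\le r<p}\theta_j(\delta u_j)^r\phi_{j,r}$ for $j\notin\mathcal F$ in the iterated scheme, and is zero otherwise.

*Lemma 4.1:* Let $\mathcal S_0$ be a uniform set of $\lfloor\rho_0K\rfloor$ grid points, $0<\rho_0<1$. Let $A$ consist of the $sF$ generators of $\mathcal Z$ and the blocks $A_j$, $j\in\mathcal S_0$. Suppose that its expected number of columns is $\alpha K+o(K)$ with $\alpha<1$. For every $\varepsilon>0$ there is $\eta>0$ such that, for large $K$, the number $D_\eta$ of eigenvalues of $A^TA$ below $\eta^2$ satisfies $\mathbb E D_\eta\le\varepsilon K$.

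**Proof** See Appendix VII-C. $\square$

### B. Description of the estimator

The linear scheme uses $q=1$ round and the iterated scheme uses $q=p-1$ rounds. Each round is an oblique projection, as in the BiCE. Between rounds, the terms $\omega_j$ are predicted and subtracted. The receiver also adds artificial pulses and removes them gradually. This lets us turn the spectral statement of Lemma 4.1 into a statement about individual amplitudes.

---

**Algorithm 1** Iterated BiCE with parameters $q,\tau,\eta$

1. Set $\mathcal S_q=\mathcal S$. By adding uniform points, draw $\mathcal S_q\subset\dots\subset\mathcal S_0$ with $|\mathcal S_i|=\lfloor(\rho+(q-i)\tau)K\rfloor$. Draw $(\theta_j,u_j)$ from the priors at the new points. Let $y_i$ be $y$ plus the measurements of the pulses in $\mathcal S_i\setminus\mathcal S$.
2. Set $\mathcal B_0=\emptyset$ and all $\hat\omega_j=0$. Run steps 3–6 for $i=1,\dots,q$.
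3. For $j\in\mathcal S_i$, let $\Pi_j$ project onto the orthogonal complement of
$$\mathcal Z+\operatorname{span}\{A_l:l\in\mathcal S_i\setminus\{j\}\}+\operatorname{span}\{\phi_{l,r}:l\in\mathcal B_{i-1},\ r<p\}.$$
4. Let $\mathcal B_i$ contain those $j\in\mathcal S_i$ for which the least singular value of $\Pi_jA_j$ is below $\eta/2$.
5. For $j\in\mathcal S_i\setminus\mathcal B_i$, compute $\hat b_j=(\Pi_jA_j)^\dagger\big(\Psi^Ty_i-\sum_{l\in\mathcal S_i\setminus\mathcal B_{i-1}}\hat\omega_l\big)$.
6. In the iterated scheme, for each such $j\notin\mathcal F$, find a point $(a,ae)$ with $|e|\le\delta$ nearest to $\hat b_j$. Set $\hat\omega_j=\sum_{2\le r<p}ae^r\phi_{j,r}$.
7. Return $\mathcal G=\mathcal S\setminus\mathcal B_q$ and the first coordinate of each $\hat b_j$, $j\in\mathcal G$.

---

The algorithm uses a number of arithmetic operations that is polynomial in $K$.

### C. Statistical performance

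*Result 4.2:* Assume $\mathcal A_1$–$\mathcal A_3$, and let $p\ge1$ be an integer satisfying

$$\text{(a)}\quad(p-1)(2-\nu)<1-\gamma\qquad\text{or}\qquad\text{(b)}\quad p<\nu+1-\gamma .$$

For every $\varepsilon>0$ there are $C$ and $K_0$ with the following property. For odd $K\ge K_0$, a matrix of Section IV-A and Algorithm 1 achieve erasure rate at most $\varepsilon$ and

$$\mathrm{BMSE}\le C(\sigma^2+\delta^{2p})\qquad\text{for all }\sigma\ge0,\ 0<\delta\le1/2 .$$

The matrix depends only on $K$, $N$, $p$ and the scheme. Under (b), the estimator is linear.

**Proof** Use the linear scheme under (b), which always holds for $p=1$. Otherwise use the iterated scheme. At $\rho_0=\rho$, the density $\alpha$ of Lemma 4.1 is

$$1-\gamma+\rho,\qquad 1-\gamma+\rho(p-1+\gamma),\qquad 1-\gamma+\rho\Big(2-\frac{1-\gamma}{p-1}\Big)$$

for $p=1$, for the linear scheme with $p\ge2$, and for the iterated scheme, respectively. The hypotheses say that $\alpha<1$. Choose $\tau>0$ so that this remains true at $\rho_0=\rho+q\tau<1$.

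Consider round $i$. Condition on all amplitudes and delays, on the noise, and on $\mathcal S_0,\dots,\mathcal S_{i-1}$. This fixes the earlier rounds, and $\mathcal S_i$ is still a uniform subset of $\mathcal S_{i-1}$.

To pick a uniform $j\in\mathcal S_i$, first draw $\mathcal S^-=\mathcal S_i\setminus\{j\}$. Then draw $j$ uniformly from $\mathcal T=\mathcal S_{i-1}\setminus\mathcal S^-$. We have $|\mathcal T|\ge\tau K$, and the projector $\Pi=\Pi_j$ is the same for all candidates $j\in\mathcal T$.

*1) Erasures.* Suppose that $t\ge1$ candidates would be erased. For each of them choose a unit vector $x_j$ with $\|\Pi A_jx_j\|<\eta/2$. The matrix with these $t$ columns has squared Frobenius norm below $t\eta^2/4$. So there is a space of dimension at least $3t/4$ whose nonzero vectors $x$ satisfy $\|\Pi A_{\mathcal T}x\|<\eta\|x\|$, where $A_{\mathcal T}=[A_j]_{j\in\mathcal T}$.

On a subspace of codimension at most $p|\mathcal B_{i-1}|$, the vector $(I-\Pi)A_{\mathcal T}x$ lies in $\mathcal Z+\operatorname{span}\{A_l:l\in\mathcal S^-\}$. There, $x$ extends linearly to a vector $\tilde x$ with $A\tilde x=\Pi A_{\mathcal T}x$ and $\|\tilde x\|\ge\|x\|$. The min-max principle gives $3t/4\le D_\eta+p|\mathcal B_{i-1}|$. Therefore

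$$\mathbb E|\mathcal B_i|\le\frac4{3\tau}\big(\mathbb E D_\eta+p\,\mathbb E|\mathcal B_{i-1}|\big).$$

Since $q$ is fixed, Lemma 4.1 lets us choose $\eta$ so that $\mathbb E|\mathcal B_q|\le\varepsilon L$.

*2) Prediction of $\omega_j$.* In step 6, the point $(a,ae)$ is within $2\|\hat b_j-b_j\|$ of $b_j$. For $2\le r<p$, the affine function that interpolates $x\mapsto x^r$ at $e$ and $\delta u_j$ has both coefficients bounded by $C\delta$. (Use the tangent if the two points coincide.) Consequently

$$|ae^r-\theta_j(\delta u_j)^r|\le C\delta\|\hat b_j-b_j\|. \tag{16}$$

*3) Error recursion.* Let $\mathcal E_i=K^{-1}\mathbb E\sum_{j\in\mathcal S_i\setminus\mathcal B_i}\|\hat b_j-b_j\|^2$ after round $i$. Set $\mathcal E_0=\delta^2$ in the iterated scheme and $\mathcal E_0=0$ in the linear scheme.

At the start of round $i$, put $v_l=\mathrm{rem}_l+\omega_l-\hat\omega_l$ for $l\in\mathcal S_{i-1}\setminus\mathcal B_{i-1}$, and $v_l=\mathrm{rem}_l$ for $l\in\mathcal B_{i-1}$. By (2), (4) and (16),

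$$\mathbb E\Big\|\sum_{l\in\mathcal S^-}v_l\Big\|^2+\mathbb E\sum_{l\in\mathcal T}\|v_l\|^2\le CK(\delta^{2p}+\delta^2\mathcal E_{i-1}).$$

By (15), a retained candidate $j$ has error

$$\hat b_j-b_j=(A_j^T\Pi A_j)^{-1}A_j^T\Pi(v+v_j),\qquad v=\sigma\Psi^Tn+\sum_{l\in\mathcal S^-}v_l .$$

The vector $v$ does not depend on the candidate, so (2) gives $\sum_{j\in\mathcal T}\|A_j^T\Pi v\|^2\le C\|v\|^2$. The inverse has norm at most $4/\eta^2$. Averaging over $j$ yields

$$\mathcal E_i\le C(\sigma^2+\delta^{2p}+\delta^2\mathcal E_{i-1}).$$

Hence $\mathcal E_q\le C(\sigma^2+\delta^{2p})$ in both schemes. $\square$

## V. APPLICATION TO THE COMPRESSIVE SAMPLING OF PULSE STREAMS

If the rounded quantities in (1) are not integers, then $p_{\rm opt}$ and $p_{\rm lin}$ satisfy conditions (a) and (b) of Result 4.2. For a small fixed erasure rate and $\delta^\beta\le\sigma\le\delta^p$, the optimal BMSE then lies between two constant multiples of $\delta^{2p}$, uniformly in large $K$. The table gives these orders for $L/K=0.1$.

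| $N/L$ | Gaussian $\Psi$, any estimator (lower bound) | Best $\Psi$, linear estimator | Best $\Psi$, best estimator |
|---|---|---|---|
| 1.05 | $\delta^2$ | $\delta^2$ | $\delta^2$ |
| 1.2 | $\delta^2$ | $\delta^4$ | $\delta^4$ |
| 1.6 | $\delta^2$ | $\delta^4$ | $\delta^6$ |
| 1.8 | $\delta^2$ | $\delta^4$ | $\delta^{10}$ |
| 1.9 | $\delta^2$ | $\delta^4$ | $\delta^{18}$ |

For sparse signals, the fourth-order floor of the BiCE is available with barely more than one measurement per pulse, since the condition is $\nu>1+\gamma$. For $\nu\ge2$, Result 4.2(a) gives every order, while linear post-processing remains limited to $p_{\rm lin}$.

*Remark 5.1:* The kernel in [1] is the truncated sinc. Its entries differ from those of $\phi(t)$ by at most $C/(K-|t-l|)$. Since the amplitudes are centered and independent, the signal changes by $O(\log K)$ in mean square. Adding this change to the Taylor remainder shows that Results 3.4(a) and 4.2 also hold for that kernel whenever $\log K\le\sigma^2K$.

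## VI. CONCLUSIONS

For sinc pulses with known support and a small erasure rate, the best order of the mismatch floor is given by (1), away from the jumps of the two formulas. It is attained by sensing functions that are flat on an evenly spread part of the grid. Below two measurements per pulse, its exponent can exceed that of Gaussian sensing by any amount.

Several points remain open. At the jumps, our bounds differ by one in $p$. The bound for nonlinear estimators covers every polynomial noise level but not $\sigma=0$. The upper bounds use erasures and a known support, whereas the lower bounds also hold without these advantages. Finally, the constants come from compactness arguments and are not explicit.

## VII. APPENDIX

### A. Proof of Lemma 3.1

We use the Donsker–Varadhan inequality $\mathbb Eg(x)\le\Delta+\log\mathbb Ee^{g(\zeta)}$, where $\zeta\sim\mathcal N(0,I_a)$. It gives $\mathbb E\|x\|^2\le C(a+\Delta)$. Also $h(x)\ge-\Delta$.

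Let $M_I$ denote the maximal minors of $DY$. Let $\mu$ be the largest modulus of a coefficient of any of them, attained in $M_{I_0}$. We show that both terms in the lemma equal $\log\mu+O(a+\Delta)$.

*The determinant.* First,

$$|M_I(x)|\le\mu\prod_i(1+|x_i|)^{2d}. \tag{17}$$

For a scalar Gaussian $\zeta_1$, we have $\mathbb E|\zeta_1-z|^{-1/2}\le C(1+|z|)^{-1/2}$ uniformly in $z\in\mathbb C$. Let $\psi$ be a univariate polynomial of degree at most $2d$. Factorization and Hölder's inequality give $\mathbb E|\psi(\zeta_1)|^{-1/(4d)}\le C|\psi_r|^{-1/(4d)}$ for each coefficient $\psi_r$.

Applying this one variable at a time yields $\mathbb E|M_{I_0}(\zeta)|^{-1/(4d)}\le C^a\mu^{-1/(4d)}$. Hence

$$\mathbb E\log|M_{I_0}(x)|\ge\log\mu-C(a+\Delta). \tag{18}$$

The Cauchy–Binet formula, (17) and (18) settle the determinant.

*Lower bound on the entropy.* The map $x\mapsto(Y(x),x_{I_0^c})$ has Jacobian determinant $\pm M_{I_0}$. By Bézout's theorem, each point has at most $d^b$ nondegenerate preimages. So

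$$h(Y(x))+h(x_{I_0^c})\ge h(x)+\mathbb E\log|M_{I_0}(x)|-b\log d .$$

The second moment bound gives $h(x_{I_0^c})\le C(a+\Delta)$, and (18) applies.

*Upper bound on the entropy.* We claim that every closed unit lattice cube $\mathcal Q$ satisfies

$$\operatorname{vol}Y(\mathcal Q)\le(6d)^a\max_I\sup_{\mathcal Q}|M_I|. \tag{19}$$

For each of the $3^a$ relatively open faces $\Phi$ of $\mathcal Q$, let $Y_\Phi$ be the restriction of $Y$. By Sard's theorem, there is $\ell\in\mathbb R^a$ whose component $\ell_\Phi$ along each face is a regular value of $(x,v)\mapsto DY_\Phi(x)^Tv$. The corresponding level set $\Sigma_\Phi\subset\Phi\times\mathbb R^b$ is empty or a manifold of dimension $b$. It is defined by $\dim\Phi$ equations of degree at most $d$.

Almost every point of $Y(\mathcal Q)$ is a regular value of all the $Y_\Phi$. Minimize $\ell^Tx$ over its fiber in $\mathcal Q$. The Lagrange condition shows that the point belongs to some $Y(\Sigma_\Phi)$. By the area formula,

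$$\operatorname{vol}Y(\Sigma_\Phi)\le\int_{\Sigma_\Phi}|dY_1\wedge\dots\wedge dY_b|\le\sum_I\sup_{\mathcal Q}|M_I|\int_{\Sigma_\Phi}|dx_I| .$$

Each integral on the right is at most $d^a$. Indeed, $x_I$ ranges over a unit cube, and a regular value of $x_I$ has at most $d^a$ preimages by Bézout's theorem. There are at most $2^a$ sets $I$, which proves (19).

Now let $\mathcal Q$ be the cube containing $x$. Its Shannon entropy is at most $C(a+\Delta)$. Thus $h(Y(x))\le C(a+\Delta)+\mathbb E\log\operatorname{vol}Y(\mathcal Q)$, and (17) and (19) finish the proof. $\square$

### B. Proof of Lemma 3.3

We first recall the exact count. Consider a $k$-dimensional space of analytic functions whose jets $J_0f$ lie in a subspace of codimension $e$. Let $o_0<\dots<o_{k-1}$ be its vanishing orders at $0$. At most $m-e$ of them are below $m$, so $o_i\ge i+e$ for $i\ge m-e$. The Wronskian therefore vanishes at $0$ to order

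$$\sum_i(o_i-i)\ge(k-m)e. \tag{20}$$

*1) Local growth of the Wronskians.* Fix a basis $f_1,\dots,f_k$ of $\mathcal V$, and let $W_i$ be the Wronskian of $f_1,\dots,f_i$. It is a nonzero real trigonometric polynomial with at most $kK$ complex zeros per period. Summing over these zeros,

$$\frac{W_i'(z)}{W_i(z)}=\frac\pi K\sum_\zeta\cot\frac{\pi(z-\zeta)}K .$$

Let $\Gamma$ be $\sqrt{-1}$ times the part of this sum with $\operatorname{Im}\zeta\le0$. In the upper half-plane, $\Gamma$ is periodic, has nonnegative real part, and tends to a number in $[0,\pi k]$ at infinity. The harmonic function $\operatorname{Re}\Gamma^{1/2}$ dominates $|\Gamma|^{1/2}/\sqrt2$. By the mean value property and Fatou's lemma, $|\Gamma|^{1/2}$ has mean at most $\sqrt{2\pi k}$ on the real axis. (This is Kolmogorov's argument.) The other zeros are treated symmetrically, so $|W_i'/W_i|^{1/2}$ has bounded mean.

Next consider $\sum_\zeta|t-\zeta|^{-2}$, now summed over all zeros in $\mathbb C$. The real $t$ within distance $r$ of a zero have measure at most $2rkK$ per period. Over the rest of a period, the sum has integral at most $4kK/r$.

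By Markov's inequality, all but $\varepsilon K/m$ grid points $j$ have a real $t$ with $|t-j|\le1/4$ at which both $|W_i'/W_i|$ and this sum are at most $C_1=C_1(k,m,\varepsilon)$, for every $i\le k$. Call these points *regular*. Hadamard's factorization and the inequality $|(1-w)e^w|\le e^{|w|^2/2}$ give

$$|W_i(t+z)/W_i(t)|\le\exp(C_1|z|+C_1|z|^2),\qquad z\in\mathbb C. \tag{21}$$

*2) Zeros near regular points.* We claim that, for small $\eta$, the function $W_k$ has at least $(k-m)\operatorname{codim}X_j$ zeros in $|z-j|<1/2$ at every regular point.

Otherwise take counterexamples with $\eta\to0$, translated so that $j=0$. By (21), along a subsequence, $t\to t_\infty$, the subspaces $X_0$ converge to some $X$ of the same codimension, and each $W_i/W_i(t)$ converges locally uniformly to an entire function equal to one at $t_\infty$.

Choose $\chi_i\in\operatorname{span}(f_1,\dots,f_i)$ with $\chi_i^{(r)}(t)=0$ for $r<i-1$ and $\chi_i^{(i-1)}(t)=1$. Then

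$$\operatorname{Wr}(\chi_1,\dots,\chi_i)=W_i/W_i(t). \tag{22}$$

We show by induction that each $\chi_i$ converges locally uniformly along a subsequence. For $i=1$ this is (22). For $i>1$, (22) is a linear differential equation for $\chi_i$ of order $i-1$, with zero initial data at $t$. Its coefficients and right side converge, and its leading coefficient is $W_{i-1}/W_{i-1}(t)$.

Take a path from $t_\infty$ that reaches a large circle and goes around it, avoiding the zeros of the limiting leading coefficient. Gronwall's inequality bounds $\chi_i$ on this path, and the maximum principle bounds it inside the circle. Montel's theorem completes the induction.

The limits have a nonzero Wronskian. By (7), their jets at $0$ lie in $X$. Now (20) and Hurwitz's theorem contradict the choice of the sequence, which proves the claim.

The discs $|z-j|<1/2$ are disjoint. So the regular points contribute at most $kK/(k-m)$ to $\sum_j\operatorname{codim}X_j$, and the others at most $\varepsilon K$. $\square$

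### C. Proof of Lemma 4.1

We may assume $\varepsilon<\alpha$. All columns of $A$ have Taylor order at most $p$. Form $A'$ by appending the columns $\phi_{j,p+1}$ on an evenly spread set of density $1+\varepsilon-\alpha$. Let $\Pi$ be the spectral projector of $A'A'^T$ for $[0,\eta^2)$.

It suffices to show that $\mathbb E\operatorname{Tr}\Pi\le\varepsilon K$ for some $\eta$ and all large $K$. Indeed, by interlacing, $A$ then has on average at least $(\alpha-2\varepsilon)K-O(1)$ singular values of size at least $\eta$. This gives $\mathbb ED_\eta\le3\varepsilon K$.

Suppose instead that $\mathbb E\operatorname{Tr}\Pi>\varepsilon K$ along a sequence with $\eta\to0$ and $K\to\infty$. Fix integers $k$ and $l$ with

$$(k-p-2)(2+\varepsilon)>2k,\qquad(2l+1)\varepsilon/4\ge k .$$

For a uniform grid point $j$, the average of the diagonal of $\Pi$ over $[j-l,j+l]$ is at least $\varepsilon/2$ with probability at least $\varepsilon/2$.

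The columns of $A'$ have mean density $1+\varepsilon+o(1)$. Apply Hoeffding's inequality for sampling without replacement [15] inside and outside $\mathcal F$, and sum over integer radii. This gives a constant $R_0$ such that, with probability at least $1-\varepsilon/4$, the interval $[j-R,j+R]$ carries at least $(2+\varepsilon)R$ columns for all $R_0\le R<K/2$.

Choose a realization and a point $j$ with both properties, and translate $j$ to $0$. The compression of $\Pi$ to $[-l,l]$ has at least $k$ eigenvalues of size at least $\varepsilon/4$. Applying $\Pi$ to corresponding orthonormal eigenvectors gives $f_1,\dots,f_k$ with $\|f_i\|\le1$ and $\|A'^Tf_i\|\le\eta$. Their restrictions to $[-l,l]$ are orthogonal and have norms at least $\varepsilon/4$.

Pass to a subsequence along which the set of columns at each integer is eventually constant and, by (2), the $f_i$ converge locally uniformly. The limits are linearly independent and bounded by $e^{\pi|\operatorname{Im}z|}$. Every derivative that corresponds to a column vanishes exactly.

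Their Wronskian $W$ is nonzero and satisfies $|W(z)|\le Ce^{k\pi|\operatorname{Im}z|}$. By (20), applied to jets of length $p+2$, its number $n(r)$ of zeros in $|z|\le r$ is at least $(k-p-2)(2+\varepsilon)r$ for $r\ge R_0$. On the other hand, Jensen's formula gives

$$\int_1^R\frac{n(r)}r\,dr\le2kR+C .$$

Letting $R\to\infty$ contradicts the choice of $k$. $\square$
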